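# On a Short Proof of the Generalisation Bound for Infinite Width Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much theory does it take to certify that a typical infinitely wide network generalises, given that it fits its training set?

This paper gives a short, self-contained proof of the bound of Bernstein & Yue (2021b, Theorem 2). A classifier with accuracy $a$ fits $n$ random examples with probability $a^n$, so weighting each solution by $a^{-n}$ cancels the effect of the data distribution. This observation replaces the general PAC-Bayes theorem behind the earlier proofs. The remaining Gaussian estimate follows from $\mathrm{e}^t\ge 1+t$, once the covariance is scaled to give an exponent mean zero. The argument uses no relative entropy, no variational formula and no binomial estimate, and it yields a somewhat stronger bound.

## 1 Introduction

Bernstein & Yue (2021b) measure the implicit bias of an architecture by averaging the population error over all networks that fit a training set. Their main theorem bounds this average at infinite width, where the prior is a neural network–Gaussian process (NNGP). The bound comes in two forms. One involves a Gaussian orthant probability, and the other is an explicit function of the kernel matrix and the labels.

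The statistical content of their proof is imported from Langford & Seeger (2001), whose theorem covers every posterior and every level of training error. But the bound concerns only one posterior: the prior, conditioned on making no mistakes. This paper treats that posterior directly, and is organised as follows:

**Section 3** *Deriving the Bound.* A cancellation bounds the average accuracy of solutions in terms of their volume (Theorem 1). A choice of scale bounds that volume in terms of the kernel (Lemma 1). Taking logarithms gives the original result with its original constants (Theorem 2).

**Section 4** *Testing the Argument.* The proof is compared with the shortest route through the literature, and each step is checked on an exactly solvable example.

Complete proofs appear in Appendix A. The only general results they use are Tonelli's theorem and the inequalities of Jensen and Markov.

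## 2 Related Work

**PAC-Bayes bounds at zero training error** McAllester (1998) bounded the average error of a set of consistent classifiers by means of its prior mass, using a quantifier reversal lemma. Valle-Pérez et al. (2019) and Valle-Pérez & Louis (2020) applied such bounds to the NNGP. General PAC-Bayes theorems are usually proved by combining a binomial exponential moment and an entropy change of measure with the inequalities of Markov and Jensen (Maurer, 2004; Germain et al., 2009). This paper keeps the Markov and Jensen steps of that template.

The inequality in Theorem 1 is not new. It follows from Catoni (2007, Theorem 1.2.6) by sending an inverse temperature to infinity, a limit that also appears in Foong et al. (2021). For classifiers of positive accuracy, the weight used below is the pointwise limit of Catoni's exponential weight. The simplification comes from starting with that weight, so that the general theorem never has to be proved.

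**Lower bounds on Gaussian probabilities** Steck (1979) bounded multivariate normal tails by writing them as expectations of convex functions. Bouchard & Lakshminarayanan (2015, Section 6.2) and Botev (2017, Lemma 4.1) give variational bounds that are optimised over products of truncated normals. Lemma 1 coincides with the member of this family that has zero location and the best common scale, although its proof involves no optimisation.

**Earlier proofs of the bound** The theorem also appears in Bernstein & Yue (2021a). Bernstein et al. (2022, Lemmas 7 and 8) recast its Gaussian half as a comparison of relative entropies, and again cite Langford & Seeger for its statistical half. The half-normal comparison vector used below, and the use of its first two moments, are taken from these papers.

## 3 Deriving the Bound

This section states the two steps of the argument and then combines them.

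### 3.1 Preliminary Notation

Let $\mathbb{P}$ be a prior on a weight space $\Omega$, chosen before the data are seen. The weights $w$ predict the label $\operatorname{sign} f(x;w)$, where $f$ is jointly measurable. The training set $S$ consists of $n$ independent draws from a distribution $D$, and $y\in\{\pm1\}^n$ is its vector of labels. The *solution space* $V_S$ is the set of weights that label all of $S$ correctly.

Write $\varepsilon_D(w)$ for the probability that $w$ mislabels a fresh draw from $D$. When $\mathbb{P}[V_S]>0$, write $\varepsilon_D(V_S):=\mathbb{E}_{w\sim\mathbb{P}}[\varepsilon_D(w)\mid w\in V_S]$. The argument is phrased in terms of *accuracy*, *average accuracy* and *volume*:

$$a(w):=1-\varepsilon_D(w),\qquad \bar a:=1-\varepsilon_D(V_S),\qquad p:=\mathbb{P}[V_S].$$

Both $\bar a$ and $p$ depend on $S$, while $a(w)$ does not.

### 3.2 Accuracy via Volume

The first step holds for any prior, Gaussian or otherwise.

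**Theorem 1** (Volume bounds accuracy). *Let $0<\delta<1$. With probability at least $1-\delta$ over $S$, either $p=0$ or*

$$\bar a^{\,n}\ge\delta\, p. \tag{1}$$

The proof is in Appendix A.1. For intuition, let each classifier stake its prior mass on fitting the training set, at the fair payout of $a(w)^{-n}$ per unit staked. The total payout has mean at most one, so it rarely exceeds $1/\delta$. By convexity, the total payout is at least $p/\bar a^{\,n}$.

### 3.3 Volume via the Kernel

As in Bernstein & Yue (2021b, Equation 5), *infinite width* means that under the prior, the outputs on the training inputs have law $\mathcal{N}(0,\Sigma)$, where $\Sigma$ is the kernel matrix of those inputs. Hence

$$p=\mathbb{P}_{\varphi\sim\mathcal{N}(0,\Sigma)}[\operatorname{sign}\varphi=y]. \tag{2}$$

Their two complexity measures, defined for invertible $\Sigma$, are

$$\mathcal{C}_0:=\ln\frac1p,\qquad \mathcal{C}_1:=(\det\Sigma)^{1/n}\left[\left(\frac12-\frac1\pi\right)\operatorname{tr}\Sigma^{-1}+\frac1\pi\,y^T\Sigma^{-1}y\right]. \tag{3}$$

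They also express $\mathcal{C}_0$ as a Gaussian expectation, and Appendix A.2 recovers that expression.

**Lemma 1** (The kernel bounds volume). *For every positive definite $\Sigma\in\mathbb{R}^{n\times n}$ and every $y\in\{\pm1\}^n$,*

$$p\ge\left(\frac{n}{8\,\mathcal{C}_1}\right)^{n/2}. \tag{4}$$

The proof is in Appendix A.2. The idea is that neither side changes when $\Sigma$ is multiplied by a positive number, so the most convenient scale may be chosen.

Combining the two steps gives the main result.

**Theorem 2** (Average population error at infinite width). *Fix a prior over an infinitely wide network, and let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, the following hold whenever $\Sigma$ is invertible:*

$$1-\varepsilon_D(V_S)\ \ge\ (\delta p)^{1/n}\ \ge\ \delta^{1/n}\sqrt{\frac{n}{8\,\mathcal{C}_1}}, \tag{5}$$

*and consequently*

$$\varepsilon_D(V_S)\le\ln\frac{1}{1-\varepsilon_D(V_S)}\le\frac{\mathcal{C}_0+\ln\frac{2n}{\delta}}{n-1}\le\frac{\frac n5+\mathcal{C}_1+\ln\frac{2n}{\delta}}{n-1}. \tag{6}$$

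The proof is in Appendix A.3. Inequality 6 is the full conclusion of Bernstein & Yue (2021b, Theorem 2). Invertibility is implicit in their statement, since their complexity measures contain $\Sigma^{-1}$.

Inequality 5 is stronger in two ways. It removes the term $\ln 2n$ and replaces $n-1$ by $n$. It also guarantees an accuracy that decays like the inverse square root of $\mathcal{C}_1/n$, whereas the accuracy guaranteed by Inequality 6 decays exponentially.

## 4 Testing the Argument

Among earlier results, the shortest route to Inequality 6 known to the author combines Catoni's theorem with the entropy comparison of Bernstein et al. (2022). Writing that route out in full gives the following comparison.

| Task | Shortest earlier route | This paper |
|---|---|---|
| Treat one classifier | Binomial exponential moment with a free parameter $\beta$ | $a^n\cdot a^{-n}\le1$ |
| Average over the prior | Tonelli, Markov | Tonelli, Markov |
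| Pass to the posterior | Donsker–Varadhan inequality, Jensen, evaluation of a relative entropy | Jensen |
| Reach zero training error | The limit $\beta\to\infty$, through events that depend on $\beta$ | Not needed |
| Bound the orthant probability | Half-normal moments, an identity between three relative entropies, Gibbs' inequality | Half-normal moments, one density ratio, $\mathrm{e}^t\ge1+t$ |

Most of the saving is in the statistical half. The Gaussian half was already elementary in Bernstein & Yue (2021b), and the proof here is a streamlined version of theirs at a different scale.

Two examples, which play no part in the proofs, show how much each step loses. First, let the prior be a point mass on a classifier with accuracy $a\in(0,1)$. Then $p=1$ and $\bar a=a$ with probability $a^n$, and otherwise $p=0$. For $\delta$ just above $a^n$, the conclusion of Theorem 1 fails with probability $a^n$. So its confidence level cannot be improved.

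Second, let $n=2$ and $y=(1,1)$, with unit variances and correlation $\rho$. Sheppard's formula gives $p=\frac14+\frac{\arcsin\rho}{2\pi}$, while $\mathcal{C}_1=(1-2\rho/\pi)/\sqrt{1-\rho^2}$. The bounds compare as follows:

| $\rho$ | Exact $p$ | Lemma 1 | Earlier bound $2^{-n}\mathrm{e}^{n/2-\mathcal{C}_1}$ |
|---|---|---|---|
| $0.5$ | $0.333$ | $0.318$ | $0.309$ |
| $0$ | $0.250$ | $0.250$ | $0.250$ |
| $-0.9$ | $0.0718$ | $0.0693$ | $0.0184$ |
| $-0.99$ | $0.0225$ | $0.0216$ | $6.5\times10^{-6}$ |

## 5 Discussion and Conclusion

This paper has reduced the generalisation bound for the NNGP posterior to two statements: $\bar a^{\,n}\ge\delta p$ with high probability, and $p\ge(n/(8\mathcal{C}_1))^{n/2}$ always. Each has a proof of a few lines.

The first proof is short because the posterior is a restriction of the prior. Posteriors that favour some solutions over others, such as those with large margin, fall outside Theorem 2, and the general PAC-Bayes theory remains the natural tool for them.

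## References

Bernstein, J. and Yue, Y. (2021a). Computing the information content of trained neural networks. arXiv:2103.01045.

Bernstein, J. and Yue, Y. (2021b). On the implicit biases of architecture & gradient descent. Preprint.

Bernstein, J., Farhang, A. and Yue, Y. (2022). Kernel interpolation as a Bayes point machine. arXiv:2110.04274.

Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *Journal of the Royal Statistical Society B*. arXiv:1603.04166.

Bouchard, G. and Lakshminarayanan, B. (2015). Approximate inference with the variational Hölder bound. arXiv:1506.06100.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

Foong, A. Y. K., Bruinsma, W. P., Burt, D. R. and Turner, R. E. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*. arXiv:2106.03542.

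Germain, P., Lacasse, A., Laviolette, F. and Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. *ICML*.

Langford, J. and Seeger, M. (2001). Bounds for averaging classifiers. Technical report, Carnegie Mellon University.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

McAllester, D. (1998). Some PAC-Bayesian theorems. *COLT*.

Steck, G. P. (1979). Lower bounds for the multivariate normal Mills' ratio. *Annals of Probability* 7(3), 547–551.

Valle-Pérez, G., Camargo, C. Q. and Louis, A. A. (2019). Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*.

Valle-Pérez, G. and Louis, A. A. (2020). Generalization bounds for deep learning. arXiv:2012.04115.

## Appendix A Proofs

### A.1 Weighting by Inverse Accuracy

**Theorem 1** (Volume bounds accuracy). *Let $0<\delta<1$. With probability at least $1-\delta$ over $S$, either $p=0$ or $\bar a^{\,n}\ge\delta p$.*

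*Proof.* Use the conventions $0^{-n}=\infty$ and $0\cdot\infty=0$, and read $p\,\bar a^{-n}$ as zero when $p=0$. Jensen's inequality for the convex function $t\mapsto t^{-n}$, applied under $\mathbb{P}[\,\cdot\mid V_S]$, gives

$$p\,\bar a^{-n}\le\int_{V_S}a(w)^{-n}\,\mathrm{d}\mathbb{P}(w).$$

A fixed $w$ lies in $V_S$ with probability $a(w)^n$, because the examples are independent. So by Tonelli's theorem,

$$\mathbb{E}_S\left[p\,\bar a^{-n}\right]\le\int_\Omega a(w)^n\,a(w)^{-n}\,\mathrm{d}\mathbb{P}(w)\le1.$$

By Markov's inequality, $p\,\bar a^{-n}\le1/\delta$ with probability at least $1-\delta$. $\square$

### A.2 Centring the Exponent

**Lemma 1** (The kernel bounds volume). *For every positive definite $\Sigma\in\mathbb{R}^{n\times n}$ and every $y\in\{\pm1\}^n$, it holds that $p\ge(n/(8\mathcal{C}_1))^{n/2}$.*

*Proof.* Let $z_i:=y_i|u_i|$, where $u\sim\mathcal{N}(0,I)$. The coordinates $z_i$ are independent, with mean $y_i\sqrt{2/\pi}$ and variance $1-2/\pi$. Therefore

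$$0<\mathbb{E}\,z^T\Sigma^{-1}z=\left(1-\frac2\pi\right)\operatorname{tr}\Sigma^{-1}+\frac2\pi\,y^T\Sigma^{-1}y=\frac{2\,\mathcal{C}_1}{(\det\Sigma)^{1/n}}. \tag{7}$$

The vector $z$ lies in the orthant with signs $y$, where its density is $2^n$ times the standard normal density. Dividing the density of $\mathcal{N}(0,\Sigma)$ by that of $z$ gives

$$p=\frac{1}{2^n\sqrt{\det\Sigma}}\ \mathbb{E}\exp\left(\frac{z^Tz-z^T\Sigma^{-1}z}{2}\right). \tag{8}$$

Neither $p$ nor $\mathcal{C}_1$ changes when $\Sigma$ is multiplied by a positive number. So scale $\Sigma$ to make $\mathbb{E}\,z^T\Sigma^{-1}z=n=\mathbb{E}\,z^Tz$. Equation 7 then says that $\det\Sigma=(2\mathcal{C}_1/n)^n$. The exponent in Equation 8 now has mean zero, so $\mathrm{e}^t\ge1+t$ shows that the expectation there is at least one. Hence

$$p\ge\frac{1}{2^n\sqrt{\det\Sigma}}=\left(\frac{n}{8\,\mathcal{C}_1}\right)^{n/2}.\qquad\square$$

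*Remark.* Applying Equation 8 to the matrix $\Sigma/(\det\Sigma)^{1/n}$ gives

$$p=2^{-n}\,\mathbb{E}\exp\left(-\tfrac12 z^T\big((\det\Sigma)^{1/n}\Sigma^{-1}-I\big)z\right).$$

This is the expression for $\mathrm{e}^{-\mathcal{C}_0}$ in Bernstein & Yue (2021b), so their $\mathcal{C}_0$ agrees with Equation 3.

### A.3 Taking Logarithms

**Theorem 2** (Average population error at infinite width). *Fix a prior over an infinitely wide network, and let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, Inequalities 5 and 6 hold whenever $\Sigma$ is invertible.*

*Proof.* Lemma 1 shows that $p>0$, so Theorem 1 and Lemma 1 together give Inequality 5. Using $\ln t\le t-1$ and $\mathcal{C}_0\ge0$,

$$1-\bar a\le\ln\frac1{\bar a}\le\frac{\mathcal{C}_0+\ln\frac1\delta}{n}\le\frac{\mathcal{C}_0+\ln\frac{2n}\delta}{n-1}.$$

By Lemma 1, the same inequality $\ln t\le t-1$, and $\ln2<0.7$,

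$$\mathcal{C}_0\le n\ln2+\frac n2\ln\frac{2\,\mathcal{C}_1}{n}\le\left(\ln2-\frac12\right)n+\mathcal{C}_1\le\frac n5+\mathcal{C}_1.$$

Since $1-\bar a=\varepsilon_D(V_S)$, these two displays give Inequality 6. $\square$
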